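\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{The Capacity-Achieving Constellation under Mixed Gaussian-Impulsive Noise at High Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the exact capacity-achieving input of the real scalar channel whose noise is the sum of white Gaussian noise (WGN) and symmetric $\alpha$-stable impulsive noise (IN). The constraint is $\mathbb E|X|^p\le P$ with $1\le p<\alpha<2$, both noise components are fixed and nonzero, and $P\to\infty$. We prove that the peak amplitude is $A\sim(\alpha P\log P)^{1/p}$ and that the number of mass points is $\Theta((P\log P)^{4/(3p)})$, with explicit lower and upper constants in the ratio $2^{1/3}$. For amplitudes between $(\log P)^3$ and $A/2$, which carry probability tending to one, the $j$-th positive point is asymptotic to an explicit multiple of $j^{3/4}$ that depends only on the WGN. The probabilities are determined up to a vanishing total error. The proof does not use total positivity, which this noise lacks. The spacing is fixed instead by the singularity of $|x|^p$ at the origin.
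\end{abstract}

\section{Introduction}
Underwater, power-line and dense wireless links suffer rare large disturbances on top of thermal noise. A standard model adds symmetric $\alpha$-stable (S$\alpha$S) impulsive noise (IN) to white Gaussian noise (WGN). For this channel, Qi and Wang \cite{QW} found the high-power capacity under a $p$-th moment constraint. They showed that a generalized Gaussian density is asymptotically optimal, and they quantized it to obtain geometric shaping (GS) and probabilistic shaping (PS) without iteration. That density stands in for the exact optimizer, which they point out is unknown. Fahs and Abou-Faycal \cite{FA} showed that the optimizer has bounded support and gave conditions for its discreteness. One would like to know how many points it has, where they lie, and how often each is used.

The closest results concern WGN with a peak constraint $A$. There the optimizer is finite \cite{Smith} and has $O(A^2)$ points \cite{DYPS}. Abbott and Machta \cite{AM} predicted the order $A^{4/3}$, and a lower bound of this order is proved in \cite{FBD}. Li \cite{Li1} and Fan, Zou, Gao and Wang \cite{FZGW} obtained the exact asymptotics, and \cite{Li2} adds an average power constraint. The last three works use the variation-diminishing property of the Gaussian kernel. The mixed noise density is not even log-concave, so it lacks this property. Its polynomial tails also couple distant points, and no endpoint is prescribed. We know of no earlier result giving the order of the constellation size or the positions of the points for this channel.

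We assume throughout that $1\le p<\alpha<2$, that both noise components are fixed and nonzero, and that $P\to\infty$. Let $2\gamma_g^2$ be the WGN variance and put
\[
c_\star=\frac{3(3\pi)^{1/3}}{16\pi}\approx0.126 .
\]
The paper makes two contributions.
\begin{itemize}
\item First, we show that the peak amplitude is $A\sim(\alpha P\log P)^{1/p}$ (Theorem \ref{t:peak}). The number of mass points lies between $2^{2/3}-o(1)$ and $2+o(1)$ times $c_\star(A/\gamma_g)^{4/3}$ (Theorem \ref{t:size}).
\item Second, we identify the GS and PS of the optimizer. Between $(\log P)^3$ and $A/2$, the $j$-th positive point is asymptotic to $\gamma_g(j/c_\star)^{3/4}$ (Theorem \ref{t:gs}). Up to a vanishing total error, the probabilities are the masses that the density of \cite{QW} gives to the cells of this grid (Theorem \ref{t:ps}).
\end{itemize}

The proof follows the exponentially small slack in the optimality condition. Its local limits are rational functions of an exponential, and a sign condition restricts their decay rates to odd integers. The singularity of the cost creates a pole of order at most four, which excludes decay away from the origin at any rate above one. A half-period phase relation of this kind appears for WGN in \cite{Li1}, and \cite{FZGW} also uses both contact conditions together with supporting slopes. Complex-analytic zero counting was used in \cite{DYPS}. Our analysis of the origin was suggested by the Beurling--Selberg extremal functions for $|x|^p$ \cite{CLV}.

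\section{Preliminary}
This section fixes the model and records the known facts that we use.

\subsection{Channel Noise Model}
The noise is $N=N_G+N_I$, with independent components and characteristic function $\exp(-\gamma_g^2\omega^2-\gamma_s^\alpha|\omega|^\alpha)$, where $\gamma_g,\gamma_s>0$. We use its exact density $\phi$, rather than the approximation in \cite{QW}. By scaling, all proofs take $\gamma_g=1$, so that
\[
\widehat\phi=e^{-\Psi},\qquad \Psi(\omega)=\omega^2+\gamma_s^\alpha|\omega|^\alpha .
\]
S$\alpha$S laws have power tails and are Gaussian scale mixtures \cite{Zol}. Hence $\phi$ is entire and
\begin{equation}\label{phi}
\phi(x)\asymp(1+|x|)^{-1-\alpha},\qquad|\phi^{(j)}(x)|\le \frac{C_j\phi(x)}{(1+|x|)^{j}},\qquad|\phi(x+iy)|\le e^{y^2/4}\phi(x).
\end{equation}
The constants $c,C>0$ may change from line to line and do not depend on $P$. The letter $\delta$ denotes a small positive constant.

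\subsection{Problem formulation}
Let $\mathsf C(P)$ be the maximum of $I(X;X+N)$ subject to $\mathbb E|X|^p\le P$, and let $h_N$ be the noise entropy. By \cite[Sec.~IV]{FA}, an optimizer $\mu$ exists, with a Lagrange multiplier $\lambda>0$. Put
\[
f=\phi*\mu,\quad u=\log f,\quad H=\phi*u,\quad q(x)=q_0+\lambda|x|^p,\quad q_0=\mathsf C(P)+h_N-\lambda P .
\]
The optimality condition \cite[Eq.~(20)]{FA} is
\begin{equation}\label{kkt}
g\triangleq q+H\ge0\ \text{ on }\mathbb R,\qquad g=0\ \text{ on }\operatorname{supp}\mu .
\end{equation}
Entropy is strictly concave and $\widehat\phi$ has no zeros, so $\mu$ is unique and even. Let $A=\sup\operatorname{supp}\mu$ and $M=|\operatorname{supp}\mu|$.

By \cite[Sec.~III]{QW}, $\mathsf C(P)+h_N$ differs by $o(1)$ from the entropy of
\[
f_X(x)=\frac{p}{2\Gamma(1/p)(pP)^{1/p}}\,e^{-|x|^p/(pP)} .
\]
Since $\lambda$ is a supergradient of $\mathsf C$ at $P$, comparison with $(1\pm\delta)P$ gives $\lambda\sim1/(pP)$. Thus $f_*\triangleq e^{-q}$ satisfies $f_*\sim f_X$ for $x=O(P^{1/p})$. By \eqref{phi} and Markov's inequality, all derivatives of $u$ are bounded uniformly in $P$, and
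\begin{equation}\label{basic}
f(x)\ge c(P^{1/p}+|x|)^{-1-\alpha},\qquad|H-u|\le C\sup|u'|,\qquad|H(x+iy)|\le Ce^{y^2/4}\log(P+|x|).
\end{equation}

The singularity of the cost enters through one formula. If $\Phi$ is analytic and rapidly decreasing in $0\le\Im z\le Y$, moving each half-line upward gives
\begin{equation}\label{rot}
\int|x|^{4+p}\Phi(x)\,dx=-2\sin\frac{\pi p}2\int_0^Yy^{4+p}\Phi(iy)\,dy+O\Big(\int|x+iY|^{4+p}|\Phi(x+iY)|\,dx\Big).
\end{equation}

\begin{lemma}\label{l:origin}
For large $P$, $\ \lambda+\int_{-1}^1g\le(\log P)^C\int_{-1}^1x^4g$.
\end{lemma}
\begin{IEEEproof}
Integrate $x^4g$ against $e^{irx-rx^2}$ with $r=(\log P)^2$. A shift to $\Im x=1/2$ shows that $x^4(q_0+H)$ contributes $O(e^{-r/5})$. By \eqref{rot}, the remaining term has modulus at least $c\lambda r^{-5-p}$. The part of the original integral over $|x|>1$ is also $O(e^{-r/5})$. This bounds $\lambda$.

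By \eqref{basic}, $q_0+H$ is within $P^{-2}$ of a polynomial of degree $O(\log P)$ on $[-1,1]$. By Markov's polynomial inequality, its maximum modulus is at most $(\log P)^C$ times its $L^1(x^4dx)$ norm. This bounds $\int_{-1}^1 g$.
\end{IEEEproof}

\section{Peak Amplitude}
We first describe $\mu$ at the scale of the noise. Fix an even Schwartz probability density $\rho$ that is positive on $[-1,1]$ and has compactly supported Fourier transform. Put $D=\rho*\mu$ and $m=D/f$.

\begin{theorem}\label{t:peak}
Let $1\le p<\alpha<2$. As $P\to\infty$, $A\sim A_0\triangleq(\alpha P\log P)^{1/p}$. With $\ell=A^{-0.49}$, we have $|u'|\le\ell$ on $\mathbb R$ and $\phi*f\le A^{o(1)}f$ on $[-A,A]$. Uniformly for $|x|,|y|\le A-A^{0.6}$ with $|x-y|\le A^{1/2}$,
\[
g(x)\le\ell,\qquad f(x)\sim f_*(x),\qquad A^{-0.4}\le m(x)\le C,\qquad m(y)\sim m(x).
\]
Moreover, $m\to1$ uniformly on $|x|\le(1-\delta)A$.
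\end{theorem}
\begin{IEEEproof}
\emph{Step 1: size of $f$.} By \eqref{kkt} and \eqref{basic}, $f\ge cf_*$ everywhere and $f\le Cf_*$ on the support. Now $f_*(x)=A_0^{-(1+o(1))(1+\alpha|x/A_0|^p)}$, so \eqref{basic} gives $A\le(1+o(1))A_0$.

Put $\epsilon_0=(\log P)/A_0$. Then $|q'|\le C\epsilon_0$ on $|x|\le3A_0$. Evaluating $f$ at support points gives $\mu([x,x+1])\le Cf_*(x)$, so $f\le C\phi*f_*$. Splitting this convolution at distance $1/\epsilon_0$ yields $f\le C(f_*+\epsilon_0^{1+\alpha})$ on $|x|\le2.5A_0$.

Let $\psi(x)=1/f_*(\min\{|x|,A_0\})$. We have shown that $\psi f=A_0^{o(1)}$ on $|x|\le2.5A_0$. The same splitting now bounds $\phi*f$. On $|x|\ge1.5A_0$, \eqref{phi} gives $f\asymp|x|^{-1-\alpha}$ and $|u'|\le C/|x|$.

\emph{Step 2: slope of $u$.} The measure $\psi\mu$ has bounded mass on unit intervals. Hence $f_\psi=\phi*(\psi\mu)$ is bounded and has integral $O(A_0)$. For $0<s\le1$ write $\Delta_sF=F(\cdot+s)-F$. On the support, $g(x+s)+g(x-s)-2g(x)\ge0$. Integrating against $\psi\mu$ gives
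\[
\int\Delta_su\,\Delta_sf_\psi\le C\lambda\sum_{|j|\le2A_0}(1+|j|)^{p-2}\le A_0^{-1+o(1)} .
\]
Since $|\psi(x)-\psi(y)|\le C\epsilon_0|x-y|(\psi(x)+\psi(y))$, \eqref{phi} gives $|\Delta_sf_\psi-\psi\Delta_sf|\le C\epsilon_0(f_\psi+\psi f)$. Also $\Delta_su\,\Delta_sf\ge cf(\Delta_su)^2$. Therefore
\[
c\int\psi f(\Delta_su)^2\le A_0^{-1+o(1)}+C\epsilon_0\int|\Delta_su|(f_\psi+\psi f).
\]
The region $|x|>2A_0$ contributes at most $A_0^{-1+o(1)}$ to the right side. By Cauchy--Schwarz, $\|\Delta_su\|_{L^2[-2A_0,2A_0]}\le A_0^{-1/2+o(1)}$. All higher derivatives are bounded, so interpolation gives the same bound for $\Delta_su$ and $(\Delta_su)'$ pointwise. The identity $u'=\Delta_1u-\int_0^1(\Delta_su)'ds$ then gives $|u'|\le A_0^{-1/2+o(1)}$.

Consequently $g'$ and $\log(f/f_*)-g$ are $O(A_0^{-1/2+o(1)})$ on $|x|\le2A_0$. If $D(x)\ge A_0^{-C}$, the decay of $\rho$ forces a support point within $A_0^{o(1)}$ of $x$. Hence
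\begin{equation}\label{atom}
D(x)\ge A_0^{-C}\ \Longrightarrow\ g(x)+|\log(f/f_*)(x)|\le A_0^{-1/2+o(1)} .
\end{equation}

\emph{Step 3: size of $D$.} We have $D=J*f$ with $\widehat J=\widehat\rho\,e^\Psi$. Here $\int J=1$, $|J|\le C\phi$ and $|J'(x)|\le C\phi(x)/(1+|x|)$. For $|x|\le(1-\delta)A_0$, splitting at distance $1/\epsilon_0$ gives $|D-f|\le o(f)+C\epsilon_0^{1+\alpha}=o(f)$. With \eqref{atom}, this proves all claims in that range. It also gives $A\sim A_0$.

Now let $(1-\delta)A\le x\le A$, and put $R(x)=\int_{|y|\le(1-2\delta)A}J(x-y)f(y)dy$. For the other $y$, we have $|f(y)-f(x)|\le A^{C\delta-1/2}|x-y|f_*(x)$. So, for small $\delta$,
\[
D=f+R+O(A^{-0.45}f_*).
\]
Since $f_*(x)\ge cf(A)\ge cA^{-1-\alpha}$, we have $|R|\le Cf_*$ and $|R'|\le Cf_*/A$. On the other hand, $-f_*'\asymp\epsilon_0f_*$. At the support point $A$, the inequality $D\ge0$ gives $f_*+R\ge-CA^{-0.45}f_*$. Integrating inward gives $f_*+R\ge2A^{-0.4}f_*$ for $x\le A-A^{0.6}$. As $f\ge(1-\ell)f_*$, \eqref{atom} applies, and $m=1+R/f_*+O(A^{-0.45})$. Finally $(R/f_*)'=O(\epsilon_0)$, which gives $m(y)\sim m(x)$.
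\end{IEEEproof}

\section{Local Structure of the Optimal Input}
In this section we determine the local shape of $g$ where it is about $e^{-2k^2}$. We argue along arbitrary sequences $P\to\infty$ and pass to subsequences freely. Let
\[
c\log A\le k^2\le CA^{2/3},\qquad T\to\infty,\quad T\le\log\log k,\qquad W=T^2k,\qquad A_1=A-2A^{0.6}.
\]
A quantity is \emph{moderate} if it is $O(e^{Ck^2})$, and \emph{negligible} if it is $O(e^{-nk^2})$ for every $n$. For functions on $\mathbb R$, a further factor $\log(2+|x|)$ is allowed. Powers of $A$ are moderate. We write $\simeq$ for equality up to a negligible error. ``Near $x$'' means within distance $cW$ of $x$. Functions defined only near $x$ are extended by zero.

\subsection{Frequency cutoffs}
For $r\asymp k$, let $\Theta_r$ be convolution with $e^{-x^2/T}\sin(rx)/(\pi x)$. Its multiplier is
\[
\Theta_r(\omega)=\sqrt{\frac T{4\pi}}\int_{-r}^re^{-T(\omega-\eta)^2/4}d\eta .
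\]
We say that $F$ has \emph{type $r$} at $x$ if it is analytic and bounded by $e^{Ck^2+r|\Im z|}$ on the rectangle $|\Re z-x|\le Tk$, $|\Im z|\le\sqrt Tk$. Types add under multiplication, and $\Theta_r$ maps moderate functions and measures to functions of type $r$. If $F$ is moderate and has type $r$ at $x$, then
\begin{equation}\label{rep}
\Theta_{r'}F(z)\simeq F(z)\qquad\text{for }|z-x|\le1,\ r'\ge r+\delta k .
\end{equation}
To see this, truncate the convolution at distance $Tk$ and write the sine as two exponentials. Move the two integrals to the top and bottom of the rectangle. The residue is $F(z)$, and the edges contribute $O(e^{(C-\delta\sqrt T)k^2})$.

The next lemma shows that the heavy tails act only through an analytic term. Call $\Theta_re^\Psi$ and $e^{-\Psi}$ multipliers of the \emph{first kind}. Call $(\Theta_r-\Theta_{r'})e^{\pm\Psi}$ and $(1-\Theta_r)e^{-\Psi}$ multipliers of the \emph{second kind}.

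\begin{lemma}\label{l:split}
Let $Q$ be the kernel of such a multiplier. Let $F$ be moderate, with $F=F_0+F_1$ on $[x-W',x+W']$, where $W'\asymp W$ and $F_0$ is analytic and moderate on $|z-x|\le W'$. Then $Q*F=Q*F_1+a$ on $|z-x|\le W'/10$, where $a$ is analytic and
\[
|a'|\le C\sup|F_0'|+C\int_{|y|\ge W'}|F(x+y)-F_0(x)|\,|y|^{-2-\alpha}dy .
\]
For the second kind, $a$ is negligible, and so is $|y|^{1+\alpha}Q(y)$ for $|y|\ge cW$.
\end{lemma}
\begin{IEEEproof}
In the sector $|\arg\omega|\le\pi/8$ we have $|\Theta_r(\omega)|\le e^{-T|\omega|^2/6+Tr|\omega|}$. Also $|1-\Theta_r(\omega)|\le Ce^{-Tr^2/8}$ for $|\omega|\le r/4$. Hence in that sector
\[
|\widehat Q(0)|\le C\eta,\qquad|\widehat Q(\omega)-\widehat Q(0)|\le C\eta|\omega|^\alpha e^{CTk|\omega|},
\]
where $\eta=1$ for the first kind and $\eta=e^{-cTk^2}$ for the second.

Write $Q=Q_++Q_-$ with $Q_\pm(z)=\frac1{2\pi}\int_0^\infty\widehat Q(\omega)e^{\pm i\omega z}d\omega$. Since $W/(Tk)\to\infty$, rotating the ray gives
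\[
Q_+(z)=\frac{i\widehat Q(0)}{2\pi z}+O(\eta|z|^{-1-\alpha})\qquad\text{for }|z|\ge cW,\ -\tfrac14\le\arg z\le\pi+\tfrac14 .
\]
Also $Q_-(z)=Q_+(-z)$. In the two sectors around the real axis the leading terms cancel, so $Q=O(\eta|z|^{-1-\alpha})$ and $Q'=O(\eta|z|^{-2-\alpha})$ there. Now
\[
a(z)=\widehat Q(0)F_0(x)+\int_{|y-x|\ge W'}Q(z-y)(F(y)-F_0(x))dy+\sum_\pm\int_{x-W'}^{x+W'}Q_\pm(z-y)(F_0(y)-F_0(x))dy .
\]
Move the $Q_+$ integral to the lower semicircle and the $Q_-$ integral to the upper one. The claims follow from the kernel bounds.
\end{IEEEproof}

\subsection{Linearization}
\begin{lemma}\label{l:lin}
Suppose that $|x|\le A_1$ and $\int_{x-W}^{x+W}g\le m(x)e^{-2k^2+o(k^2)}$. Then the following hold near $x$, for $r\asymp k$ and with $m$, $D$ evaluated at $x$.
\begin{enumerate}
\item[(i)] $u=a+v$, where $a$ is analytic, $|a'|\le C\ell$, $|v|\le me^{-k^2+o(k^2)}$ and $|\Theta_rv|\le me^{r^2-2k^2+o(k^2)}$.
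\item[(ii)] $(1-\Theta_r)f=f\cdot(1-\Theta_r)u+O(De^{-1.9k^2})$ for $r\le k/8$.
\item[(iii)] $\Theta_r\mu\sim D$ for $r\le(1-\delta)k$.
\item[(iv)] Gaps in the support have length at most $(2\pi+o(1))/k$, and atoms have mass at most $(2\pi+o(1))D/k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Apply Lemma \ref{l:split} to $F=H$ and $\widehat Q=\Theta_re^\Psi$, so that $Q*H=\Theta_ru$. If $|x|\ge W/2$, take $F_0=-q$ and $F_1=g$. Otherwise take $F_0=-q_0$ and $F_1=g-\lambda|y|^p$, and bound $\lambda$ by Lemma \ref{l:origin}. In both cases $\|F_1\|_1\le me^{-2k^2+o(k^2)}$, while $|Q|\le e^{r^2+o(k^2)}$ on $\mathbb R$. The analytic part $a$ satisfies $|a'|\le C\ell$ and depends on $r$ only negligibly. Put $v=u-a$. Then \eqref{rep} gives the bound on $\Theta_rv$. Since $u-\Theta_ku=o(1)$, the function $v$ and its derivatives are bounded.

The kernel of $(1-\Theta_k)e^{-\Psi}$ is at most $e^{-k^2+o(k^2)}$ and has negligible tails. Hence $f-e^a=F_2+O(De^{-k^2+o(k^2)})$, where $F_2=\Theta_kf-e^a$ has type $k$. Let $E(z)=e^{-(z-y)^2/T}$ with $y$ near $x$, and let $B=me^{-(1-3\delta)k^2}$. By \eqref{rep}, we may replace $v$ by $\Theta_{(1+\delta)k}v$ in $\int vEF_2$. Since $v(f-e^a)\ge cfv^2$ and $|F_2|\le Cf(\sup|v|+B)$, we get
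\[
\int Ev^2\le CB(\sup|v|+B).
\]
By interpolation, a bound $|v|\le CB^\vartheta$ with $0\le\vartheta\le1$ therefore implies $|v|\le CB^{(1+\vartheta)(1/2-\delta)}$ on an interval shorter by $O(Tk)$. Finitely many steps give the exponent $1-5\delta$. As $\delta$ is arbitrary and $1/m$ is moderate, (i) follows.

(ii) We have $f=e^a+e^av+O(fv^2)$. In $\Theta_r(e^av)$, the function $v$ is integrated against a function of type $r$, so it may be replaced by $\Theta_{k/4}v$. By (i), both sides of (ii) equal $e^av+O(De^{-1.9k^2})$.

(iii) Apply Lemma \ref{l:split} to $F=f$, $F_0=e^a$ and $\widehat Q=\Theta_re^\Psi$. This gives $\Theta_r\mu=a_1+o(D)$, where
\[
|a_1'|\le C\ell\,(f+\phi*f)(x)+o(D)=o(D)
\]
by Theorem \ref{t:peak}. Convolve with $\rho$ and use $\rho*\Theta_r\mu\simeq\rho*\mu$. The tail of $\rho$ contributes $o(D)$, because $|\Theta_r\mu|\le k^2D$ within distance $A^{0.4}$ and $|\Theta_r\mu|\le k$ everywhere. Thus $a_1\sim D$.

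(iv) Let $\beta$ be integrable and of exponential type $b<1$. By \eqref{rep} and (iii),
\[
\int\beta(k(z-y))E(z)\,d\mu(z)=\frac Dk\Big(\int\beta+o(1)\Big).
\]
The choice $\beta(t)=(\sin(bt/2)/(bt/2))^2$ has integral $2\pi/b$ and bounds the atoms. For the gaps, take
\[
\beta(t)=\frac{(t_0^2-t^2)\cos^2(bt/2)}{(\pi^2/b^2-t^2)^2}.
\]
By Poisson summation its integral vanishes at $t_0=\pi/b$, so it is positive for $t_0>\pi/b$. Since $\beta\le0$ outside $(-t_0,t_0)$, there is a support point within $t_0/k$ of $y$. Let $b\to1$.
\end{IEEEproof}

\subsection{Limit law}
We need one fact about the shape of $g$ at distance $O(1/k)$ from the origin.

\begin{lemma}\label{l:micro}
Let $g_\infty(y)=|y|^p+\Phi(y)\ge0$ on $\mathbb R$, where $\Phi$ is even and entire, and $y^4\Phi$ is tempered with spectrum in $[-1,1]$. If $g_\infty$ has a zero in every closed interval of length $2\pi$, then $\int y^4g_\infty=\infty$.
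\end{lemma}
\begin{IEEEproof}
Continue $g_\infty$ to $\Re z\ge0$ as $z^p+\Phi(z)$. Let $I(r)$ be the mean of $\log|g_\infty|$ over the half-circle of radius $r$. Then $\pi rI'(r)$ is the change of argument along this arc.

For $y>0$, $\Im g_\infty(iy)=y^p\sin(\pi p/2)>0$. Near zero, $g_\infty$ is asymptotic either to a positive constant or to $z^p$. The argument principle therefore gives $\pi rI'(r)=2\pi n(r)+2\arg g_\infty(ir)$. Here $n(r)$ counts the zeros in the open half-disc, and the argument lies in $(0,\pi)$. Positive zeros are at least double, so $n(r)\ge2\lfloor r/2\pi\rfloor$ for almost every $r$. Hence
\[
I(r)\ge2r/\pi-2\log r-C .
\]

Suppose that $y^4g_\infty\in L^1$. Let $\Phi_1$ be obtained from $|y|^{4+p}$ by a smooth low-pass multiplier that is supported in $[-\frac12,\frac12]$ and equals one near zero. Then $|y|^{4+p}-\Phi_1\in L^1$. So $y^4\Phi+\Phi_1$ is integrable with spectrum in $[-1,1]$, and
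\[
|z^4g_\infty(z)|\le Ce^{|\Im z|}+C|z|^6e^{|\Im z|/2}\qquad(|z|\ge1,\ \Re z\ge0).
\]
This gives $I(r)\le2r/\pi-4\log r+C$, a contradiction.
\end{IEEEproof}

Fix centers $x_0\in[0,A_1]$, and let $f_0,m_0,D_0$ be the values of $f,m,D$ there. Put
\[
h=2\Psi'(k)\sim4k,\qquad\kappa=hk,\qquad\varepsilon=e^{-\Psi(k)},\qquad\tau=x_0/h .
\]
Use the coordinate $s=(x-x_0)/h$, in which the origin is $s=-\tau$, and define
\[
w(s)=\Big(\frac{s+\tau}{1+\tau}\Big)^4,\qquad G=\frac{w\,g}{m_0\varepsilon^2}.
\]
We may assume that $\tau$ converges in $[0,\infty]$. The limit of $w$ is again written $w$. A sequence of functions or measures is \emph{tame} if its absolute mass on $[t,t+1]$ is at most $Ce^{C|t|}$ for all $t$.

\begin{proposition}\label{p:limit}
Assume one of the following.
\begin{enumerate}
\item[(A)] $x_0\le(1-\delta)A$, and $G$ is tame.
\item[(B)] There is $\bar x\ge A/2$ with $x_0+T^3k\le\bar x\le A_1-T^3k$ such that $g$ is negligible on $|x-\bar x|\le T^3k$. The restriction of $G$ to $x\le\bar x$ is tame.
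\end{enumerate}
Then every vague limit of $G\,ds$ equals $w(s)\mathcal F(e^{2\pi s})ds$ for a rational function $\mathcal F$ satisfying
\[
\mathcal F\ge0\ \text{ on }(0,\infty),\qquad\mathcal F\le0\ \text{ on }(-\infty,0).
\]
If $\tau\to\infty$, the only possible poles are $0$ and $\infty$. Otherwise there may be one further pole, of order at most four.
\end{proposition}
\begin{IEEEproof}
In case (A) let $\chi=1$. In case (B) let $\chi(x)=(\pi T)^{-1/2}\int_x^\infty e^{-(y-\bar x)^2/T}dy$, so that $|\chi(x+iy)|\le e^{y^2/T}$. Replace $G$ by $\chi G$, which is tame and has the same limit $G_\infty$. With $\Pi=1-\Theta_{k/10}$, define the following objects in the variable $s$:
\[
\nu=\frac{\chi\mu}{hD_0},\quad V=\frac{\chi\Pi f}{D_0\varepsilon},\quad U=\frac{\chi\Pi u}{m_0\varepsilon},\quad\mathcal H=\frac{\chi H}{m_0\varepsilon^2},\quad\mathcal Q=\frac{\chi q}{m_0\varepsilon^2}.
\]
Thus $G=w\mathcal H+w\mathcal Q$. Write $E_t(s)=e^{-(s-t)^2}$, and let $\ip\cdot\cdot$ be the bilinear pairing in $s$. Call a function \emph{small} if it is bounded by $o(1)e^{C|s|}$. Moderate functions are automatically small on $|s|\ge\delta\kappa$.

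\emph{Step 1: linearization.} By Theorem \ref{t:peak}, $D/D_0-1$ is small, so $\nu$ is tame. Consider a point $x$ with $|s|\le\delta'\kappa$, where $\delta'$ is small, and with $x\le\bar x+Tk$ in case (B). The integral of $g$ within distance $W$ of $x$ is at most $m(x)\varepsilon^2\kappa^Ce^{C|s|}$. This follows from tameness, with Lemma \ref{l:origin} removing the weight near the origin. So Lemma \ref{l:lin} applies there with $0.99k$ in place of $k$. It applies with $k$ itself if $s=o(\kappa)$. It follows that the functions
\begin{equation}\label{small}
V-\frac f{f_0}U,\qquad U-\frac{\chi(1-\Theta_{0.3k})u}{m_0\varepsilon},\qquad\frac{\chi\Theta_{0.7k}\mu}{D_0}-1
\end{equation}
are small on $\mathbb R$.

Let $\beta$ be a Schwartz function with spectrum in $[-\frac12,\frac12]$, and put $\beta_\kappa(s)=\kappa\beta(\kappa s)$. By \eqref{rep} and the third function in \eqref{small}, for fixed $t$,
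\begin{equation}\label{low}
\beta_\kappa*(E_t\nu)\to\Big(\int\beta\Big)E_t\qquad\text{uniformly.}
\end{equation}
Taking $\beta\ge0$ shows that $E_t\nu$ has mass $O(1/\kappa)$ on intervals of length $1/\kappa$.

\emph{Step 2: wave packets.} In the variable $s$, convolution with $\phi/\varepsilon$ has multiplier $e^{-\Lambda}$, where $\Lambda(\zeta)=\Psi(\zeta/h)-\Psi(k)$. The function $\Lambda$ is convex, and $\Lambda(\kappa+\xi)\to\xi/2$. For a large constant $C_1$, we have $\Lambda'\asymp1$ on $[\kappa/4,C_1\kappa]$.

Fix a smooth cutoff $\vartheta$ that is supported in $[-0.01,0.01]$ and equals one near zero. A \emph{packet at $t$} is a function
\[
\theta(s)=\int b(\eta)e^{-\eta^2/4+i\eta(s-t)}\vartheta(\eta/\kappa)\,d\eta,
\]
where $b$ is analytic and bounded by $Ce^{C|\eta|}$ on $|\eta|\le\kappa/10$. For fixed $j$, $(s-t)^jE_t$ is a packet up to a negligible error. A contour shift gives
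\[
|\theta(s+iy)|\le Ce^{Cy^2-(s-t)^2/2}\qquad(|y|\le\sqrt T),
\]
up to a negligible multiple of $(1+|s-t|)^{-20}$. Such tails contribute a negligible multiple of a power of $1+|t|$ to every pairing below, and we omit them.

For $\kappa/4\le\zeta\le C_1\kappa$, let $\theta^\pm$ be the packet obtained by multiplying $b$ by $e^{\mp(\Lambda(\zeta+\eta)-\Lambda(\zeta))}$. These two operations are inverse to each other. If $\zeta-\kappa$ is fixed and $b$ converges, they tend to the shifts $\theta(s)\mapsto\theta(s\pm i/2)$. We claim that
\begin{equation}\label{transfer}
\ip{\mathcal H}{e^{i\zeta s}\theta}\simeq e^{-\Lambda(\zeta)}\ip U{e^{i\zeta s}\theta^+},\qquad
\ip\nu{e^{i\zeta s}\theta}\simeq e^{\Lambda(\zeta)}\ip V{e^{i\zeta s}\theta^-}.
\end{equation}
The filter $B=\Theta_{2C_1k}-\Theta_{k/5}$ reproduces $e^{i\zeta s}\theta$ and $\chi e^{i\zeta s}\theta$ up to negligible errors. By \eqref{rep}, $BH\simeq(Be^{-\Psi})\Pi u$ and $B\mu\simeq(Be^\Psi)\Pi f$. This proves \eqref{transfer} in case (A).

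In case (B) we must also commute $\chi$ with $Be^{\pm\Psi}$. Lemma \ref{l:lin}(i), applied with arbitrarily large multiples of $k$, shows that $\Pi u$ and $\Pi f$ are negligible on $|y-\bar x|\le T^3k/2$. For all other $y$, $\chi(x)-\chi(y)$ is negligible when $|x-y|\le W$. Beyond distance $W$ the kernels are negligible by Lemma \ref{l:split}. So the commutators are negligible, and \eqref{transfer} holds.

For $\zeta\ge C_1\kappa$, use \eqref{phi} and shift the contour to $\Im s=\zeta/(5\kappa)$. This gives
\begin{equation}\label{high}
|\ip V{e^{i\zeta s}E_t}|+|\ip{w\mathcal H}{e^{i\zeta s}E_t}|\le Ce^{|t|-c\zeta^2/\kappa}.
\end{equation}

\emph{Step 3: the source at the origin.} The function $w\mathcal Q/\chi$ is a polynomial with moderate coefficients plus $\sigma\kappa^{5+p}|s+\tau|^{4+p}$, where
\[
\sigma=\frac{\lambda k^{-5-p}}{h(h+x_0)^4m_0\varepsilon^2}\le Ce^{C_2\tau}\frac{\lambda k^{-5-p}}{\int_{-h}^hx^4g}
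\]
by tameness. We claim that
\begin{equation}\label{source}
\sigma\le o(1)e^{C\tau}.
\end{equation}
For $\tau\ge\log\kappa$ this follows from Lemma \ref{l:origin}. Suppose that $\tau<\log\kappa$ and $\sigma\ge ce^{C_2\tau}$. Then $\lambda\ge\kappa^{-C}\varepsilon^2$, and $\tilde g(y)=k^pg(y/k)/\lambda$ satisfies
\[
\int_{|y|\le\kappa}y^4\tilde g\le C,\qquad\int_{|y|\le Wk}y^4\tilde g\le\kappa^C .
\]
Lemma \ref{l:lin} applies at the origin with parameter $k$. For $r=(1+\delta)k$, Lemma \ref{l:split} applied to $u=a+v$ gives
\[
|(1-\Theta_r)H|\le e^{-r^2-k^2+o(k^2)}\le\lambda e^{-\delta k^2}
\]
near the origin. Thus the entire function $y^4k^p(q_0+\Theta_rH)(y/k)/\lambda$ equals $y^4\tilde g-|y|^{4+p}+o(1)$ on $|y|\le cWk$.

Apply \eqref{rep} to this function, averaged smoothly over $r'\in[(1+2\delta)k,(1+3\delta)k]$. In the variable $y$, the averaged kernel is $e^{-y^2/(Tk^2)}$ times a fixed Schwartz function with spectrum in $[-1-3\delta,1+3\delta]$. So these entire functions are locally bounded in $\mathbb C$, and any limit $y^4\Phi$ has spectrum in that interval. The limit does not depend on $\delta$, so its spectrum lies in $[-1,1]$. The function $g_\infty=|y|^p+\Phi$ is nonnegative, and $y^4g_\infty\in L^1$. By Lemma \ref{l:lin}(iv), it has a zero in every closed interval of length $2\pi$. This contradicts Lemma \ref{l:micro} and proves \eqref{source}.

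\emph{Step 4: a bound on $U$.} Fix a large $S$, and let $\mathcal N=\sup_te^{-S|t|}\|U\|_{L^2[t,t+1]}$, which is finite. Write $\Xi(t)$ for any bound of the form $Ce^{C|t|}+o(1)\mathcal Ne^{S|t|}$ whose exponent $C$ does not depend on $S$. We show that the $L^2(d\zeta)$ norm of $\ip U{e^{i\zeta s}E_t}$ on $\zeta\ge0$ is at most $\Xi(t)$. Plancherel's theorem then gives $\mathcal N\le C+o(1)\mathcal N$, so that $\mathcal N\le C$.

On $\zeta\le\kappa/4$, the bound follows from \eqref{rep} and the second function in \eqref{small}.

On $\zeta\ge\kappa$, replace $U$ by $(f_0/f(t))V$. Since $\ell h\to0$, we have $|f(s)/f(t)-1|\le o(1)e^{|s-t|}$. By \eqref{small} and Plancherel, the replacement costs at most $\Xi(t)$. The term with $V$ is bounded by \eqref{transfer}, \eqref{high} and the tameness of $\nu$. The same replacement, with both identities of \eqref{transfer} at $\zeta=\kappa$, gives
\begin{equation}\label{atk}
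|\ip{\mathcal H}{e^{i\kappa s}\theta}|\le\Xi(t)\qquad\text{for packets $\theta$ at $t$.}
\end{equation}

Finally let $\zeta=\kappa+\xi\in[\kappa/4,\kappa]$. By \eqref{transfer}, the pairing is $e^{\Lambda(\zeta)}\ip{\mathcal H}{e^{i\kappa s}e^{i\xi s}E_t^-}$, and $\Lambda(\zeta)\le-c|\xi|$. Matching Taylor series at $-\tau$, write
\[
e^{i\xi s}E_t^-=\sum_{j=0}^3b_j(s+\tau)^jE_{-\tau}+wR,
\]
where $R$ is entire. Cauchy's estimates and the maximum principle on the disc $|s+\tau|\le1/(1+|\xi|)$ give
\[
|b_j|\le C(1+|\xi|)^3e^{-(t+\tau)^2/3},\qquad|R(s+iy)|\le C(1+|\xi|)^7(1+|t|)^4e^{|\xi y|+Cy^2-(s-t)^2/8}.
\]
By \eqref{atk}, the sum contributes at most $(1+|\xi|)^3\Xi(t)$. The remainder is $\ip G{e^{i\kappa s}R}-\ip{w\mathcal Q}{e^{i\kappa s}R}$. Each of these two terms is at most $C(1+|\xi|)^7e^{C|t|}$. For the first, use tameness. For the second, use \eqref{source} and \eqref{rot} with $Y=\sqrt T$; the horizontal integrals are negligible. The factor $e^{-c|\xi|}$ makes these bounds square integrable in $\xi$.

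\emph{Step 5: the contact identities.} By Step 4 and \eqref{small}, $e^{i\kappa s}U$ and $e^{i\kappa s}V$ have a common weak limit $Z$ in $L^2_{\rm loc}$, and $|Z|^2$ is tame. Fix $t$. For a function or measure $F$, write $\widetilde F(\zeta)=\ip F{e^{i\zeta s}E_t}$. By \eqref{kkt}, $G=G'=0$ on the support of $\nu$. Parseval's identity gives
\begin{equation}\label{pars}
\frac1{2\pi}\int(\zeta/\kappa)^j\,\widetilde G(\zeta)\overline{\widetilde\nu(\zeta)}\,d\zeta=0,\qquad j=0,1 .
\end{equation}
Split the integral with a smooth even cutoff that is supported in $|\zeta|\le\kappa/2$ and equals one on $|\zeta|\le\kappa/4$. By \eqref{low}, the low part tends to $\int E_t^2dG_\infty$ for $j=0$ and to zero for $j=1$.

In the high part, write $G=w\mathcal H+w\mathcal Q$ and consider $\zeta>0$. By \eqref{rot} and \eqref{source}, $\widetilde{w\mathcal Q}(\zeta)=e^{-i\zeta\tau}b(\zeta)+O(e^{C\kappa-\zeta\sqrt T})$, where
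\[
|b^{(n)}(\zeta)|\le o(1)(\kappa/\zeta)^{5+p}\zeta^{-n}\qquad(n=0,1,2).
\]
After multiplication by the cutoff and by $(\zeta/\kappa)^j$, the inverse transform is at most $o(\kappa)/(1+\kappa^2(s+\tau)^2)$, up to a negligible error. Its integral against $E_t\nu$ tends to zero, by the mass bound following \eqref{low}.

Tameness, Step 4 and \eqref{transfer} give $|\widetilde{w\mathcal H}|\le C\min\{1,e^{-\Lambda}\}$ and $|\widetilde\nu|\le C\min\{1,e^\Lambda\}$ on $[\kappa/4,C_1\kappa]$. Larger $\zeta$ are covered by \eqref{high}. For fixed $\xi$,
\[
\widetilde{w\mathcal H}(\kappa+\xi)\to e^{-\xi/2}\ip Z{e^{i\xi s}(wE_t)(s+\tfrac i2)},\qquad
\widetilde\nu(\kappa+\xi)\to e^{\xi/2}\ip Z{e^{i\xi s}E_t(s-\tfrac i2)} .
\]
By dominated convergence and Plancherel, the positive high frequencies contribute
\[
I=\int|Z(s)|^2(wE_t^2)(s+\tfrac i2)\,ds
\]
for both values of $j$. The negative ones contribute $(-1)^j\bar I$. So \eqref{pars} shows that $I$ is real and that
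\begin{equation}\label{key}
\int E_t^2\,dG_\infty=-2\int|Z(s)|^2(wE_t^2)(s+\tfrac i2)\,ds .
\end{equation}

\emph{Step 6: periodicity.} Both sides of \eqref{key} are entire in $t$. So $E_t^2$ may be replaced by $e^{-2s^2+i\eta s}$ for real $\eta$. By superposition, it may be replaced by any complex translate of $N_n(s)=\sqrt{n/\pi}\,e^{-ns^2}$ with $n>2$. Therefore
\[
(N_n*G_\infty)(t\pm\tfrac i2)=-2\int N_n(t-s)|Z(s)|^2w(s\pm\tfrac i2)\,ds .
\]
Apply the three-lines theorem for $L^1$ norms, with Gaussian weights, and let $n\to\infty$. It shows that $G_\infty$ has a density that is analytic in $|\Im s|<1/2$, with $L^1_{\rm loc}$ boundary values $-2|Z|^2w(\cdot\pm i/2)$. Its $L^1$ norms on horizontal unit segments grow at most exponentially.

The quotient $G_\infty/w$ has the same boundary value $-2|Z|^2$ on both edges. By Morera's theorem it extends to a meromorphic function of period $i$. Exponential growth makes it a rational function of $e^{2\pi s}$. The edges map to the negative axis, which gives the sign. The only possible pole in the strip is at the fourfold zero of $w$.
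\end{IEEEproof}

\section{Bounds on the Constellation Size}
We now turn the local law into global bounds. Put $\varpi(y)=\min\{1,|y|/\log P\}^4$. For $|x|\le A_1$, define $K(x)>0$ and $L(x)$ by
\[
\int_{x-K(x)}^{x+K(x)}\varpi g=m(x)e^{-2K(x)^2},\qquad L(x)=\frac{8K(x)^3}{3\pi}.
\]
By monotonicity, $K$ is well defined, even and continuous. Theorem \ref{t:peak} gives $K^2\ge c\log A$. Lemma \ref{l:origin} gives $L(0)=O((\log P)^{3/2})$.

Call $x_0\ge0$ \emph{regular} if $L(x_0)=O(A)$ and, for a fixed $S$,
\begin{equation}\label{cone}
L(y)\ge L(x_0)-S|y-x_0|
\end{equation}
in one of two settings. Either $x_0\le(1-\delta)A$ and \eqref{cone} holds for $|y|\le A_1$. Or there is an interval around $\bar x$ on which $g$ is negligible, as in (B) with $k\sim K(x_0)$, and \eqref{cone} holds for $|y|\le\bar x$.

\begin{lemma}\label{l:touch}
At a regular point, Proposition \ref{p:limit} applies for some $k\sim K(x_0)$, and $\mathcal F\ne0$. For fixed $\vartheta$, none of the following can hold for all $y=x_0+O(h)$:
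\begin{enumerate}
\item[(a)] $L(y)\ge L(x_0)-\vartheta|y-x_0|$, with $\vartheta<1$ and $\tau\to\infty$;
\item[(b)] $L(y)\ge L(x_0)+\vartheta(y-x_0)$, with $\vartheta\notin\mathbb Z$ and $\tau\to\infty$;
\item[(c)] $L(y)\ge L(x_0)+\vartheta(|y|-x_0)$, with $\vartheta>1$ and $\tau$ bounded.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $K_0=K(x_0)$, and choose $k$ so that $\varepsilon^2K_0\varpi(x_0+K_0)=e^{-2K_0^2}$. Then $k\sim K_0$ and
\[
G\,ds\asymp\Big(\frac{\max\{|x|,\log P\}}{\max\{x_0+K_0,\log P\}}\Big)^4\frac{e^{2K_0^2}}{m_0}\,\varpi g\,dx .
\]
The first factor is at most $C(1+|s|)^4$, and it tends to one locally uniformly. This is clear if $\tau\to\infty$. If $\tau$ is bounded, \eqref{cone} at $y=0$ gives $K_0=O(\sqrt{\log P})$, so both maxima equal $\log P$.

By \eqref{cone}, $K\ge K_0/2$ and $2K^2\ge2K_0^2-C|s|$ for $|s|\le\delta'\kappa$. For larger $|s|$ we have $G\le e^{C\kappa}(1+|s|)^6$. This proves the required tameness. The definition of $K_0$ shows that the limit is nonzero.

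A change of $L$ by $hs$ changes $2K^2$ by $2\pi s+o(1)$. In case (a), the local averages of $\mathcal F(e^{2\pi s})$ are therefore $O(e^{2\pi\vartheta|s|})$. The Laurent polynomial $\mathcal F$ is then constant, and its signs force it to vanish. In case (b), the averages are $O(e^{-2\pi\vartheta s})$ on the whole line, which excludes every integer power. In case (c), $\mathcal F$ has zeros of order greater than one at both $0$ and $\infty$. Its signs make these orders odd. So it has at least six zeros and at most four poles, which is impossible.
\end{IEEEproof}

For the rest of this section, $x$ ranges over $(\log P)^{1.6}\le x\le(1-\delta)A$. In particular $L(0)=o(x)$.

\subsection{Lower bound}
\begin{lemma}\label{l:lower}
Uniformly in this range, $L(x)\ge(1-o(1))\min\{x,A-x\}$.
\end{lemma}
\begin{IEEEproof}
Otherwise $L(x)<(1-\eta)\min\{(1-\eta)x,(1-\eta)A-x\}$ along a sequence, for some small $\eta>0$. Let $x_0$ minimize $L(y)+(1-\eta)|y-x|$ over $|y|\le A_1$. Then $\eta x\le x_0\le(1-\eta)A$ and $L(x_0)\le x$. So $h=O(x^{1/3})$ and $\tau\to\infty$. Also \eqref{cone} holds with $S=1-\eta$. This contradicts Lemma \ref{l:touch}(a).
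\end{IEEEproof}

\subsection{Upper bound}
\begin{lemma}\label{l:upper}
For each $x$ in this range, there is a regular point $x_0=x+O(K(x_0))$ with $\tau\to\infty$ and $L(x_0)\le(1+o(1))x$.
\end{lemma}
\begin{IEEEproof}
Fix a noninteger $S>8/\delta$, and put $L_S(x)=\min_{|y|\le A_1}(L(y)+S|y-x|)$. Suppose that $L_S(x)>(1+2\eta)x$ along a sequence, where $0<\eta<1$. Let $y_0$ minimize $L(y)-(1+\eta)y$ on $[0,x]$. Then
\[
(1+2\eta)x-S(x-y_0)\le L(y_0)\le L(0)+(1+\eta)x ,
\]
so $x-y_0\ge\eta x/(2S)$, which is much larger than $K(y_0)$. The point $y_0$ is regular: \eqref{cone} follows from minimality for $|y|\le x$, and from the bound on $L_S(x)$ for $|y|>x$. Minimality now contradicts Lemma \ref{l:touch}(b) or (c). Hence $L_S(x)\le(1+o(1))x$.

Let $x_0$ attain $L_S(x)$. Then $|x_0-x|\le2x/S$, so $x_0$ is regular and $\tau\to\infty$. If $|x_0-x|/h$ were unbounded, Lemma \ref{l:touch}(b) would be violated with $\vartheta=\pm S$.
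\end{IEEEproof}

\begin{lemma}\label{l:edge}
The interval $[(1-\delta)A,A]$ contains at most $(C\delta+o(1))A^{4/3}$ support points, where $C$ does not depend on $\delta$.
\end{lemma}
\begin{IEEEproof}
Suppose that $g\le e^{-Y^2}$ on intervals $[\bar x-4Y,\bar x+4Y]\subset[A/2,A_1]$ with $Y/A^{1/3}\to\infty$. Then $K\ge Y/2$ on $|y-\bar x|\le2Y$. A minimizer $x_0$ of $L(y)-3y/2$ on $[0,\bar x]$ has $L(x_0)\le2A$, so $x_0\le\bar x-2Y$. If $T$ grows slowly enough, $x_0$ is regular in the second setting. This contradicts Lemma \ref{l:touch}(b) or (c).

So for some constant $C$, every interval of length $CA^{1/3}$ in $[A/2,A_1]$ contains a point where $g\ge e^{-CA^{2/3}}$. The function $g$ is analytic in $\Re z>0$. By \eqref{basic} and Jensen's formula, it has $O(r^2)$ zeros within distance $r$ of such a point, for $A^{1/3}\le r\le A/8$. This gives $O(A^{2/3})$ zeros in each of these intervals, and $O(A^{1.2})$ zeros in $[A_1,A]$.
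\end{IEEEproof}

\subsection{Asymptotic analysis}
\begin{lemma}\label{l:count}
Uniformly for $(\log P)^{1.6}\le x\le(1-\delta)A$, there is $k$ with
\[
(1-o(1))\min\{x,A-x\}\le\frac{8k^3}{3\pi}\le(1+o(1))x
\]
such that $[x,x+k]$ contains $(1+o(1))k^2/(2\pi)$ support points. Each has mass at most $(2\pi+o(1))f_*(x)/k$. The interval $[0,(\log P)^{1.6}]$ contains $O((\log P)^{3.2})$ support points.
\end{lemma}
\begin{IEEEproof}
Take $x_0$ from Lemma \ref{l:upper} and $k$ from Lemma \ref{l:touch}. Lemmas \ref{l:lower} and \ref{l:upper} give the bounds on $k$. Lemma \ref{l:lin} applies at $x_0$ and bounds the masses and the gaps.

Apply Lemma \ref{l:split} to $H=\phi*u$, with $u=a+v$. By \eqref{phi}, $|\phi*v|\le e^{(\Im z)^2/4-k^2+o(k^2)}$. So $|g|\le e^{o(k^2)}$ on each rectangle $|\Re z-x_0|\le Rk$, $|\Im z|\le2k$ with $R$ fixed. Since $\mathcal F\ne0$, for each fixed $\eta>0$, every real subinterval of length $\eta k$ contains a point where $g\ge e^{-2k^2-o(k^2)}$. Support points are zeros of order at least two.

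Give each support point the weight $k^{-2}$, and use the coordinate $(z-x_0)/k$. By the Poisson--Jensen inequality, these measures are locally bounded. Letting $\eta\to0$ and $R\to\infty$ shows that every vague limit $\mathsf n$ satisfies
\[
\int\log\coth\frac{\pi|y-y'|}8\,d\mathsf n(y')\le1\qquad\text{for all }y .
\]
The kernel is the Green function of the strip $|\Im z|<2$. It is positive and has integral $2\pi$. The gap bound gives $d\mathsf n\ge dy/(2\pi)$. Hence $d\mathsf n=dy/(2\pi)$, which is the stated count.

For the last claim, the function $zg'-pg=zH'-p(q_0+H)$ is entire and vanishes at every positive support point. Within $O(k)$ of $x=(\log P)^{1.6}$ there are a zero of $g$ and a point where $g\ge e^{-3k^2}$. The mean value theorem for $y^{-p}g(y)$ gives a point between them where $|zg'-pg|\ge e^{-4k^2}$. Jensen's formula and \eqref{basic} now give $O(x^2)$ zeros in $[0,x]$.
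\end{IEEEproof}

\begin{theorem}\label{t:size}
Let $1\le p<\alpha<2$ and $\gamma_g,\gamma_s>0$ be fixed. As $P\to\infty$,
\[
2^{2/3}-o(1)\ \le\ \frac{M}{c_\star\gamma_g^{-4/3}(\alpha P\log P)^{4/(3p)}}\ \le\ 2+o(1).
\]
\end{theorem}
\begin{IEEEproof}
Tile $[(\log P)^{1.6},(1-\delta)A]$ with the intervals of Lemma \ref{l:count}, and use
\begin{equation}\label{int}
\frac1{2\pi}\int_0^x\Big(\frac{3\pi y}8\Big)^{1/3}dy=c_\star x^{4/3}.
\end{equation}
Lemmas \ref{l:edge} and \ref{l:count} control the rest of $[0,A]$. Letting $\delta\to0$, the number of positive points lies between $(2-o(1))c_\star(A/2)^{4/3}$ and $(1+o(1))c_\star A^{4/3}$. Symmetry and Theorem \ref{t:peak} finish the proof.
\end{IEEEproof}

\textbf{Remarks}: The factor $2^{1/3}$ between the bounds comes only from $|x|>A/2$, and we have not closed it. The case $p=2$ is not covered, since the cost is then analytic and Lemmas \ref{l:origin} and \ref{l:micro} are unavailable.

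\section{Capacity-achieving constellation shaping}
Let $0<x_1<x_2<\cdots$ be the positive mass points and $p_1,p_2,\ldots$ their probabilities, with $p_j=0$ beyond the last point. Define the grid
\[
\xi_j=\gamma_g(j/c_\star)^{3/4}\approx4.73\,\gamma_g\,j^{3/4},\qquad j\ge0 .
\]

\subsection{Geometric shaping}
\begin{theorem}\label{t:gs}
Under the assumptions of Theorem \ref{t:size}, $x_j/\xi_j\to1$ as $P\to\infty$, uniformly over all $j$ with $(\log P)^3\le x_j\le A/2$.
\end{theorem}
\begin{IEEEproof}
For $x\le A/2$, the two bounds on $k$ in Lemma \ref{l:count} agree. Tiling and \eqref{int} give $j=(1+o(1))c_\star x_j^{4/3}+O((\log P)^{3.2})$. The last term is of lower order when $x_j\ge c(\log P)^3$.
\end{IEEEproof}

The grid does not depend on $P$, $p$, $\alpha$ or $\gamma_s$, and its point density increases like $|x|^{1/3}$. A fine Lloyd quantizer of $f_X$ has point density proportional to $f_X^{1/3}$ \cite{GN}, which decreases. In this range, the exact optimizer thus has the opposite geometry to quantizer-based GS.

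\subsection{Probabilistic shaping}
\begin{theorem}\label{t:ps}
Under the assumptions of Theorem \ref{t:size}, put $\pi_j=\int_{\xi_{j-1}}^{\xi_j}f_X$. Then $\sum_{j\ge1}|p_j-\pi_j|\to0$ as $P\to\infty$.
\end{theorem}
\begin{IEEEproof}
Consider the indices with $\delta\le\xi_j/P^{1/p}\le1/\delta$. For them, $x_j\sim\xi_j$ and $f_*(x_j)\sim f_X(\xi_j)$. Also $\xi_j-\xi_{j-1}\sim2\pi/k$, where $k$ is given by Lemma \ref{l:count} at $x_j$. That lemma therefore gives $p_j\le(1+o(1))\pi_j$.

By Theorem \ref{t:peak}, $\rho*\mu\sim f_X$ for $x=O(P^{1/p})$. So the sums of $p_j$ and of $\pi_j$ over these indices differ by $o(1)$. With the one-sided bound, this shows that the sum of $|p_j-\pi_j|$ over them is $o(1)$. Each sequence has total mass at most $1/2$, and the mass on these indices approaches $1/2$ as $\delta\to0$.
\end{IEEEproof}

\section{Conclusions}
For mixed Gaussian and S$\alpha$S noise with $1\le p<\alpha<2$, we described the exact capacity-achieving input at high power. Its peak amplitude is asymptotic to $(\alpha P\log P)^{1/p}$, and it has $\Theta((P\log P)^{4/(3p)})$ points. On a range carrying almost all of the probability, it is asymptotically the generalized Gaussian law collected on a fixed $j^{3/4}$ grid. These results give no convergence rate and do not address the best constellation of a prescribed small order. The exact constant in the total count and the case $p=2$ remain open.

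\end{document}
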